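\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tcR}{\widetilde{\mathcal{R}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\Err}{\mathrm{Err}}
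\newcommand{\Sub}{\mathrm{SubOpt}}

\title{Truthfulness without Coverage:\\ Optimal Rates for Learning Dynamic VCG Mechanisms Offline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who knows a Markov decision process only through $K$ logged trajectories would like to imitate the dynamic VCG mechanism. Lyu, Wang, Kolar and Yang showed that, with general function approximation, efficiency, individual rationality and truthfulness hold up to an error $\tO(K^{-1/3})$, provided the data cover both the optimal policies and the policies that their algorithm produces. We find the optimal rates and remove coverage from the incentive guarantees. For any tolerance $\gamma>0$ and any behavior policy, with high probability our mechanism is exactly individually rational, charges nonnegative prices, and limits the gain from every misreport to $\gamma$. Its welfare loss is $\tO(\sqrt{C/K}+C/(K\gamma))$, where $C$ measures the coverage of the optimal policy alone. We prove that this dependence on $C$, $K$ and $\gamma$ is optimal up to logarithms. The incentive to lie can therefore be made much smaller than the estimation error, whereas exact truthfulness is incompatible with vanishing welfare loss. A second mechanism, which is oracle-efficient, attains $\tO(K^{-1/2})$ for all criteria when only optimal policies are covered.
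\end{abstract}

\section{Introduction}
In a dynamic allocation problem, today's decision changes what the participants will want tomorrow. When the dynamics are known, versions of the Vickrey--Clarke--Groves (VCG) mechanism maximize welfare and make honest participation optimal \citep{parkes2003,bergemann2010,athey2013}. A seller who has only historical records must estimate both the allocation policy and the prices. Estimation errors then lower welfare, and they also give the agents something to exploit.

\citet{lyu2022} posed this as a problem of offline reinforcement learning (RL) with general function approximation. Their main theorem bounds five quantities at rate $K^{-1/3}$: the losses in welfare, in each agent's utility and in the seller's utility, the violation of individual rationality, and the gain from lying. The last three bounds contain distribution shift coefficients of policies produced by the algorithm. These policies have full support. For a tabular function class, the three bounds are therefore infinite once the behavior policy misses one reachable state--action pair. We ask how much coverage the incentive guarantees need, and how strong they can be made at a given cost in welfare.

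\medskip\noindent\textbf{Related Works.}
The closest work is \citet{lyu2022}, whose model and expressiveness assumptions we adopt. We know of no later improvement for their problem. VCG mechanisms have been learned online in bandits \citep{kandasamy2023} and in Markov decision processes (MDPs) \citep{qiu2022,leon2025}, where the seller can explore. Incentive constraints are known to increase regret in other sequential models \citep{babaioff2009,devanur2009,long2026}. In static problems, \citet{landolt2026} obtain efficiency, individual rationality and truthfulness up to $\tO(K^{-1/2})$ from $K$ designed queries. \citet{bergemann2024} bound the gain from lying at the convergence rate of a consistent estimator, and obtain exact implementation in some cases by using information that arrives after the allocation. The approximate incentive guarantees in these two papers are of first order in the estimation error. \citet{balseiro2024} study how slack in the incentive constraints affects revenue in a known environment.

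On the RL side, pessimism allows competition with any covered policy \citep{jin2021}. We use the loss of \citet{antos2008}, and the version spaces and soft policy iteration of \citet{xie2021} and \citet{zanette2021}. \citet{nguyen2023} proved a $K^{-1/2}$ rate for such methods. Recent work examines weaker representation conditions \citep{liu2026} and the role of the horizon \citep{xi2026}. A $K^{-1/2}$ bound on welfare alone is thus known. Inserting a faster subroutine into the analysis of \citet{lyu2022} would still leave the coverage of the learned policies in the bounds, and the incentive error would remain of first order.

Our main mechanism optimizes over a range of lotteries that does not depend on the reports, following \citet{dobzinski2009}. Including a regularizer in both the VCG objective and the prices appears in \citet{huang2012}, \citet{braverman2021} and \citet{bergemann2024}. Entropy with a separate scale for each coordinate comes from multi-scale online learning \citep{bubeck2019}. What we add is a choice of range and scales, computed from the transitions alone, that makes incentives insensitive to estimation error.

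\medskip\noindent\textbf{Our Contributions.}
The rates in this summary assume no approximation error.
\begin{enumerate}
\item For any $\gamma>0$, we give a mechanism that is exactly individually rational and truthful up to $\gamma$, with no coverage condition (Theorem~\ref{thm:main}). Its welfare loss is $\tO(\sqrt{C/K}+C/(K\gamma))$. Taking $\gamma=K^{-1/2}$ improves all five rates of \citet{lyu2022}. Taking $\gamma=K^{-2/3}$ keeps their welfare rate and squares their incentive error.
\item We prove a lower bound that matches this welfare loss in $C$, $K$ and $\gamma$ (Theorem~\ref{thm:lower}).
\item The first mechanism enumerates a cover of the function class, and measures coverage on differences of its members. We give a second mechanism that makes $\mathcal O(nT)$ policy evaluations, for $n$ agents and $T$ iterations, and uses the coefficient of \citet{lyu2022}. It attains $\tO(K^{-1/2})$ for all five quantities and needs coverage of optimal policies only (Theorem~\ref{thm:oracle}).
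\end{enumerate}

\noindent\textbf{Notations.}
We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and $\|f\|_\nu^2=\E_\nu[f^2]$. The probability simplex in $\mathbb R^M$ is $\Sigma_M$, with vertices $\mathbf 1_j$. As in \citet{lyu2022}, $\tO$ hides logarithmic factors, including log covering numbers. Section~\ref{sec:main} makes these explicit.

\section{Background and Preliminaries}
We first describe the model and the benchmark, and then the data and the assumptions.

\medskip\noindent\textbf{Episodic MDP.}
The state space and the action space $\cA$ are finite, with $|\cA|\ge2$. An episode has $H$ steps, starts at a fixed state $s_0$, and follows unknown kernels $\mathcal P_h$. A policy $\pi=(\pi_h)_{h\in[H]}$ induces a law $d_h^\pi$ of the state--action pair at step $h$. For a reward $r=(r_h)$, let $Q^\pi(r)$ be the action-value function, and set
\[
V^\pi(r)=\sum_{h=1}^H\E_{d_h^\pi}[r_h],\qquad V^*(r)=\max_\pi V^\pi(r).
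\]
For a sequence $f=(f_h)$ of state--action functions with $f_{H+1}=0$, write $f_h(s,\pi)=\sum_a\pi_h(a|s)f_h(s,a)$ and
\[
(D_h^\pi f)(s,a)=f_h(s,a)-\E_{s'\sim\mathcal P_h(\cdot|s,a)}[f_{h+1}(s',\pi)].
\]
The operator $D_h^\pi$ is linear and involves no reward. The Bellman error of $f$ for the reward $r$ is $D_h^\pi f-r_h$.

\medskip\noindent\textbf{Dynamic Mechanism as an MDP.}
Only the seller acts. Agent $i\in[n]$ has reward functions $r_{i,h}$ with values in $[0,1]$, and reports functions $\tilde r_{i,h}$ with the same range. She is \emph{truthful} if $\tilde r_i=r_i$. The seller's reward $r_{0,h}$ takes values in $[-R_{\max},R_{\max}-n]$. Put $B=HR_{\max}$ and
\[
R=\sum_{i=0}^nr_i,\quad R_{-i}=R-r_i,\quad \tR=r_0+\sum_{i=1}^n\tilde r_i,\quad \tR_{-i}=\tR-\tilde r_i,\quad \tcR=\{\tR,\tR_{-1},\dots,\tR_{-n}\}.
\]
An outcome is a lottery $\rho$ over policies together with prices $p_1,\dots,p_n$. Let $V^\rho(r)$ be the mean of $V^\pi(r)$ under $\rho$. The utilities are $U_i=V^\rho(r_i)-p_i$ and $U_0=V^\rho(r_0)+\sum_ip_i$.

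\subsection{The VCG Benchmark}
Let $\pi^*$, $\pi^*_{-i}$ and $\tilde\pi^*$ be optimal for $R$, $R_{-i}$ and $\tR$. With truthful agents, the dynamic VCG mechanism runs $\pi^*$ and charges agent $i$ the price $V^*(R_{-i})-V^{\pi^*}(R_{-i})$. The resulting utilities are
\[
U_i^*=V^*(R)-V^*(R_{-i}),\qquad U_0^*=\sum_{i=1}^nV^*(R_{-i})-(n-1)V^*(R).
\]
\textbf{Performance Metrics.}
We measure an outcome by $\Sub=V^*(R)-V^\rho(R)$ and by $\Sub_i=U_i^*-U_i$ for $0\le i\le n$. Since $r_0-\sum_iR_{-i}=-(n-1)R$ and $V^\rho(R)\le V^*(R)$,
\begin{equation}\label{eq:seller}
\Sub_0\le\sum_{i=1}^n\bigl(V^*(R_{-i})-V^\rho(R_{-i})-p_i\bigr).
\end{equation}

\subsection{Offline Data and General Function Approximation}
The data are $K$ independent trajectories $(s_h^k,a_h^k,s_{h+1}^k)_{h\in[H]}$ of an unknown behavior policy with state--action laws $\mu_h$, together with the seller's rewards and the reported rewards along them. A mechanism maps the data to an outcome.

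The profile $(\tilde r_i)$ is fixed before the data are drawn. A \emph{deviation} by a truthful agent replaces her $HK$ reported numbers by any numbers in $[0,1]$ and leaves the rest of the data unchanged. Her \emph{gain} is the resulting increase in $U_i$. She may choose the deviation knowing the MDP and all the data.

Let $\cF=\cF_1\times\dots\times\cF_H$, where $\cF_h$ is a set of state--action functions bounded by $B$ in absolute value, and let $\cF_{H+1}=\{0\}$. We take each $\cF_h$ to be closed, which loses no generality. Let $\cG=\{f-f':f,f'\in\cF\}$. The next two assumptions are those of \citet{lyu2022}. We do not impose them on deviations.

\begin{assumption}[Approximate Realizability]\label{as:real}
For each $r\in\tcR$ and policy $\pi$, some $f_r^\pi\in\cF$ satisfies $\|f^\pi_{r,h}-Q_h^\pi(r)\|^2_{d_h^{\pi'}}\le\epsilon_\cF$ for all steps $h$ and policies $\pi'$.
\end{assumption}

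\begin{assumption}[Approximate Completeness]\label{as:comp}
For each $r\in\tcR$, policy $\pi$, step $h$ and $f_{h+1}\in\cF_{h+1}$, some $f_h\in\cF_h$ satisfies $\|D_h^\pi f-r_h\|_{\mu_h}^2\le\epsilon_{\cF,\cF}$.
\end{assumption}

Fix a number of iterations $T$ and let $\eta=\sqrt{2\log|\cA|/T}/(3B)$. Our algorithms work in the class $\Pi=\prod_h\Pi_h$, where
\[
\Pi_h=\Bigl\{\pi_h(\cdot|s)\propto\exp\Bigl(\eta\sum_{l=1}^m\pm f^l(s,\cdot)\Bigr):\ 0\le m\le3T,\ f^l\in\cF_h\Bigr\}.
\]

\begin{definition}[Distribution Shift Coefficients]\label{def:cov}
For any policy $\pi$, let $C(\pi)$ and $\bar C(\pi)$ be the least constants $\ge1$ such that, for all $h\in[H]$ and $\pi'\in\Pi$,
\begin{align*}
\bigl(\E_{d_h^\pi}[D_h^{\pi'}g]\bigr)^2&\le C(\pi)\,\|D_h^{\pi'}g\|_{\mu_h}^2&&\text{for all }g\in\cG,\\
\|D_h^{\pi'}f-r_h\|_{d_h^\pi}^2&\le\bar C(\pi)\,\|D_h^{\pi'}f-r_h\|_{\mu_h}^2&&\text{for all }f\in\cF,\ r\in\tcR.
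\end{align*}
A coefficient is infinite if no such constant exists.
\end{definition}

In the notation of \citet{lyu2022}, $\bar C(\pi)=\max\{1,\sup_{\pi'\in\Pi}C^{\pi'}(\pi)\}$. The coefficient $C(\pi)$ is a transfer coefficient in the style of \citet{song2023}, taken over $\cG$. Both involve only the state--action laws of $\pi$, and both are at most $\max_h\|d_h^\pi/\mu_h\|_\infty$. If $\cF$ is convex and contains each $Q^{\pi'}(\tR)$ in its relative interior, then $C(\pi)\le\bar C(\pi)$: take $f=Q^{\pi'}(\tR)+tg$ for small $t>0$ and apply Jensen's inequality. We claim no such comparison for arbitrary $\cF$.

\section{Offline RL for VCG}
Under plug-in VCG, a small estimation error can flip the chosen policy, and an agent gains by lying to flip it back. Our main mechanism prevents this in three steps.
\begin{enumerate}
\item From the transitions alone, compute a \emph{width} $w(\pi)$ that bounds the error in evaluating $\pi$.
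\item From the transitions alone, build a finite \emph{menu} of policies. For each reward and each covered policy, it contains a policy of small width and nearly the same value or better.
\item Run VCG over lotteries on the menu, with an entropy penalty of scale $w(\pi)^2/\gamma$ on each policy $\pi$.
\end{enumerate}
The penalty enters the prices. This is why the first two steps must ignore the reports: otherwise an agent could lower her price by making a policy look better covered.

\subsection{Policy Evaluation and Soft Policy Iteration}
Choose $\cU_h\subseteq\cF_h$ to be a smallest $B/K$-cover of $\cF_h$ in the supremum norm. Put $\cU=\prod_h\cU_h$ and $N_\cF=\max_h|\cU_h|$. Let $N_\Pi$ be the maximum over $h$ of the size of a smallest $1/K$-cover of $\Pi_h$ in the norm $\max_s\|\cdot\|_1$. For $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
\iota=\log\frac{10nHN_\cF^4N_\Pi}{\delta},\quad \epsilon_{\rm S}=\frac{500B^2\iota}{K},\quad \epsilon_0=\sqrt{\epsilon_{\rm S}+\epsilon_\cF},\quad \epsilon=\sqrt{\epsilon_{\rm S}+\epsilon_\cF+\epsilon_{\cF,\cF}}.
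\end{equation}

A \emph{label} $y$ assigns a number $y_h(s,a,s')$ to each transition; a reward is a special case. For $\cH\in\{\cF,\cG\}$ and $f\in\cH$, define
\begin{align*}
\mathcal L_{h,y}(\phi,f_{h+1},\pi)&=\frac1K\sum_{k=1}^K\bigl(\phi(s_h^k,a_h^k)-y_h(s_h^k,a_h^k,s_{h+1}^k)-f_{h+1}(s_{h+1}^k,\pi)\bigr)^2,\\
\cE^\cH_{h,y}(f,\pi)&=\mathcal L_{h,y}(f_h,f_{h+1},\pi)-\min_{\phi\in\cH_h}\mathcal L_{h,y}(\phi,f_{h+1},\pi).
\end{align*}
We use two version spaces. The second has label zero and so does not depend on the reports:
\[
\cV(y,\pi)=\{f\in\cF:\max_h\cE^\cF_{h,y}(f,\pi)\le40\epsilon_0^2\},\qquad
\cV_0(\pi)=\{g\in\cG:\max_h\cE^\cG_{h,0}(g,\pi)\le440\epsilon^2\}.
\]
Both are compact. The first contains the backward least-squares solution, and the second contains $0$. Let $\check f_y^\pi$ and $\hat f_y^\pi$ minimize and maximize $f_1(s_0,\pi)$ over $\cV(y,\pi)$, and let $g^\pi$ maximize $g_1(s_0,\pi)$ over $\cV_0(\pi)$. All ties are broken by fixed rules. Define
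\begin{equation}\label{eq:est}
\lV^\pi(r)=\check f_{r,1}^\pi(s_0,\pi)-\epsilon_0,\qquad \uV^\pi(r)=\hat f_{r,1}^\pi(s_0,\pi)+\epsilon_0,\qquad w(\pi)=g_1^\pi(s_0,\pi)+2\epsilon.
\end{equation}

\emph{Soft policy iteration} starts from the uniform policy $\pi^{(1)}=\pi^{\rm unif}$. For $t\in[T]$, it chooses a critic $q^{(t)}$ and sets
\begin{equation}\label{eq:spi}
\pi_h^{(t+1)}(a|s)\propto\pi_h^{(t)}(a|s)\exp\bigl(\eta q_h^{(t)}(s,a)\bigr).
\end{equation}
Each of our critics is a signed sum of at most three members of $\cF$. Hence the critics are bounded by $3B$ and the iterates lie in $\Pi$, whatever is reported.

\subsection{The Menu and the Prices}
We index the possible rewards by $\cU$. For $u\in\cU$, define the label
\[
y_h^u(s,a,s')=u_h(s,a)-u_{h+1}(s',\pi^{\rm unif}).
\]
If $u$ is close to $Q^{\pi^{\rm unif}}(r)$, the Bellman equation shows that the conditional mean of $y^u$ is close to $r$. Algorithm~\ref{alg:menu} optimizes each such label subject to each of several bounds on the width. It switches between the objective and the constraint, as in \citet{polyak1967} and \citet{xu2021}.

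\begin{algorithm}[ht]
\caption{Menu Construction}\label{alg:menu}
\begin{algorithmic}[1]
\REQUIRE The transitions, without rewards.
\FOR{each $u\in\cU$ and $\theta\in\Theta=\{2^l\epsilon:l=0,1,\dots,\lceil\log_2(3K)\rceil\}$}
\STATE Run \eqref{eq:spi}, with $q^{(t)}=-g^{\pi^{(t)}}$ if $w(\pi^{(t)})>\theta$, and $q^{(t)}=\check f_{y^u}^{\pi^{(t)}}$ otherwise.
\STATE Append $\pi^{(1)},\dots,\pi^{(T)}$ to the menu.
\ENDFOR
\STATE Return the menu $\sigma^1,\dots,\sigma^M$, where $M=T|\cU||\Theta|$, and the widths $w_j=w(\sigma^j)$.
\end{algorithmic}
\end{algorithm}

For a lottery $\rho\in\Sigma_M$ on the menu, define the penalty and the penalized value
\begin{equation}\label{eq:psi}
\Psi(\rho)=\frac2\gamma\sum_{j=1}^Mw_j^2\int_0^{\rho_j}\log(1+Mx)\,dx,\qquad \Phi_r(\rho)=\sum_{j=1}^M\rho_j\lV^{\sigma^j}(r)-\Psi(\rho).
\end{equation}
Algorithm~\ref{alg:main} applies the Clarke pivot rule to $\Phi$ and then grants a small rebate.

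\begin{algorithm}[ht]
\caption{Smoothed Offline VCG}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The data and a tolerance $\gamma>0$.
\STATE Run Algorithm~\ref{alg:menu}, and let $\hat\rho$ maximize $\Phi_{\tR}$ over $\Sigma_M$.
\STATE For $i\in[n]$, let $b_i=\max_{\rho\in\Sigma_M}\Phi_{\tR_{-i}}(\rho)$ and $P_i(\rho)=b_i-\Phi_{\tR_{-i}}(\rho)$.
\STATE Return $\hat\rho$ and the prices $\hat p_i=(P_i(\hat\rho)-\gamma/2)_+$.
\end{algorithmic}
\end{algorithm}

\subsection{An Oracle-Efficient Mechanism}
If a first-order incentive error is acceptable, no menu is needed. It suffices to find one policy that has high welfare and whose prices can all be estimated. Algorithm~\ref{alg:oracle} does this by seeking a high value of the score
\[
S(\pi)=\lV^\pi(\tR)-\max_{i\in[n]}\bigl(\uV^\pi(\tR_{-i})-\lV^\pi(\tR_{-i})\bigr).
\]
It solves $(3n+1)T$ optimization problems over the sets $\cV(r,\pi)$.

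\begin{algorithm}[ht]
\caption{Oracle-Efficient Offline VCG}\label{alg:oracle}
\begin{algorithmic}[1]
\STATE For each $i\in[n]$, run \eqref{eq:spi} with $q^{(t)}=\check f^{\pi^{(t)}}_{\tR_{-i}}$, and let $b_i=\max_{t\in[T]}\lV^{\pi^{(t)}}(\tR_{-i})$.
\STATE Run \eqref{eq:spi} with $q^{(t)}=\check f^{\pi^{(t)}}_{\tR}+\check f^{\pi^{(t)}}_{\tR_{-i_t}}-\hat f^{\pi^{(t)}}_{\tR_{-i_t}}$, where $i_t$ attains the maximum in $S(\pi^{(t)})$.
\STATE Return the iterate $\hat\pi$ of line 2 with the highest score, and the prices $\hat p_i=b_i-\lV^{\hat\pi}(\tR_{-i})$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}
The statistical and optimization errors are
\[
\Err^{\rm stat}=48H\epsilon,\qquad \Err^{\rm opt}=3HB\sqrt{2\log|\cA|/T}.
\]
Let $L=\log(1+M)=\mathcal O(H\log N_\cF+\log(2KT))$. For a policy $\pi$, put
\[
\Delta(\pi)=\Err^{\rm opt}+\sqrt{C(\pi)}\,\Err^{\rm stat},\qquad \Err_\gamma(\pi)=3\Delta(\pi)+\frac{8L\,\Delta(\pi)^2}{\gamma}.
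\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:real} and~\ref{as:comp} hold, and let $\gamma>0$. For any behavior policy, with probability at least $1-\delta$, the outcome of Algorithm~\ref{alg:main} has all of the following properties.
\begin{enumerate}
\item \emph{(Efficiency.)} If all agents are truthful, then $V^\pi(R)-V^{\hat\rho}(R)\le\Err_\gamma(\pi)$ for every policy $\pi$. In particular, $\Sub\le\Err_\gamma(\pi^*)$.
\item \emph{(Agents.)} If all agents are truthful, then $\Sub_i\le\Err_\gamma(\pi^*)+\gamma/2$ for every $i\in[n]$.
\item \emph{(Seller.)} If all agents are truthful, then $\Sub_0\le\sum_{i=1}^n\Err_\gamma(\pi_{-i}^*)+n\gamma/2$.
\item \emph{(Exact individual rationality.)} Every truthful agent has $0\le\hat p_i\le V^{\hat\rho}(r_i)$, whether or not the others are truthful.
\item \emph{(Truthfulness.)} No truthful agent has a deviation with gain above $\gamma$, whether or not the others are truthful.
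\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:oracle}
Let Assumptions~\ref{as:real} and~\ref{as:comp} hold, and put $\bar\Delta(\pi)=\Err^{\rm opt}+\sqrt{\bar C(\pi)}\,\Err^{\rm stat}$. With probability at least $1-\delta$, the outcome of Algorithm~\ref{alg:oracle} has both of the following properties.
\begin{enumerate}
\item If all agents are truthful, then $\Sub\le\bar\Delta(\pi^*)$, $\Sub_i\le\bar\Delta(\pi^*)$ for $i\in[n]$, and $\Sub_0\le\sum_{i=1}^n\bar\Delta(\pi_{-i}^*)$.
\item Every truthful agent has $U_i\ge-\bar\Delta(\tilde\pi^*)$ and has no deviation with gain above $\bar\Delta(\tilde\pi^*)$, whether or not the others are truthful. Here $\tilde\pi^*$ is optimal for the reports before the deviation.
\end{enumerate}
\end{theorem}

The lower bound uses a weaker requirement than part 5 of Theorem~\ref{thm:main}. Call a mechanism \emph{$(\gamma,\delta)$-truthful} on a family of instances if, for each instance and each fixed alternative reward function, reporting that function has gain above $\gamma$ with probability at most $\delta$.

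\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $H\ge2$, $4\le C\le K$, $\gamma\ge0$ and $\delta\le1/(64\sqrt K)$. There is a family of instances with one agent, four states, two actions, $R_{\max}=1$, a tabular class with $\epsilon_\cF=\epsilon_{\cF,\cF}=0$, and $d_h^\pi\le C\mu_h$ for all $\pi$ and $h$, on which every $(\gamma,\delta)$-truthful mechanism satisfies
\[
\sup_{\text{instances}}\E[\Sub]\ \ge\ c\min\Bigl\{H,\ H\sqrt{\frac CK}+\frac{H^2C}{K\gamma}\Bigr\}.
\]
For $\gamma=0$ the right side is $cH$.
\end{theorem}

The three theorems are proved in Appendix~\ref{app:main}. We now discuss what they imply.

\medskip\noindent\textbf{Dependence on $K$ and $\gamma$.}
Suppose that each $\cF_h$ lies in a $d$-dimensional linear space. A volume argument gives $N_\cF\le(1+2K)^d$. The logits in $\Pi_h$ lie in the same space and are bounded by $\sqrt{2T\log|\cA|}$. Since softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, we also have $N_\Pi\le(1+4K\sqrt{2T\log|\cA|})^d$. With $T=K$ and no approximation error,
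\[
\Err_\gamma(\pi)=\tO\Bigl(H^2R_{\max}\sqrt{\frac{d\,C(\pi)}{K}}+\frac{H^5R_{\max}^2d^2\,C(\pi)}{K\gamma}\Bigr),
\]
where only logarithms of $K,H,n,|\cA|$ and $1/\delta$ are hidden. This applies to the family in Theorem~\ref{thm:lower} with $d=8$. There the failure event adds $\mathcal O(H\delta)$ to the expected loss. Thus, for fixed $H$ and polynomially small $\delta$, the bounds match up to logarithms.

In particular, for $\alpha,\beta>0$, welfare loss $\tO(K^{-\alpha})$ and gain from lying $\tO(K^{-\beta})$ are jointly attainable if and only if
\[
\alpha\le\tfrac12\quad\text{and}\quad\alpha+\beta\le1.
\]
The guarantee of \citet{lyu2022} is the interior point $(1/3,1/3)$.

\medskip\noindent\textbf{Dependence on coverage and approximation error.}
Parts 4 and 5 of Theorem~\ref{thm:main} contain no distribution shift coefficient and no approximation error. Poor data or a poor function class reduce welfare and utilities, but leave these two guarantees intact. The algorithm does need valid upper bounds on $\epsilon_\cF$ and $\epsilon_{\cF,\cF}$ as inputs. Algorithm~\ref{alg:oracle}, like that of \citet{lyu2022}, needs only the first. The term $\epsilon_\cF^{1/3}$ in their statistical error is absent from ours.

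\medskip\noindent\textbf{Dependence on $\cF$ and $\Pi$.}
For an unstructured finite class, the generic bound on $\log N_\Pi$ is linear in $T$, as it is in \citet{lyu2022} and \citet{nguyen2023}. Balancing over $T$ then makes $\Delta$ and $\bar\Delta$ of order $K^{-1/4}$; the same accounting gives $K^{-1/5}$ for \citet{lyu2022}. This loss disappears when a finite class of comparators is available.

\begin{corollary}\label{cor:finite}
Replace $\Pi$ by any finite set of policies fixed in advance, put $N_\Pi=|\Pi|$, and use $\Pi$ as the menu in Algorithm~\ref{alg:main}. Then Theorem~\ref{thm:main} holds with $\Err^{\rm opt}=0$ and $L=\log(1+|\Pi|)$, provided that in parts 1--3 the policies $\pi,\pi^*,\pi_{-i}^*$ belong to $\Pi$.
\end{corollary}

If $\cF$ is finite and $\epsilon_\cF=0$, the greedy policies of its members include an optimal policy for each $r\in\tcR$. The corollary then gives the optimal dependence on $K$ and $\gamma$, with complexity measured by $\log|\cF|$ alone.

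\medskip\noindent\textbf{Comparison to related work.}
The table lists the rates without approximation error, and the policies that must be covered. \citet{lyu2022} offer two price rules, one favoring each side of the market; each entry shows the better of the two. Each of our mechanisms uses a single rule.

\begin{center}\small
\begin{tabular}{l|l|l|l}
 & \citet{lyu2022} & Theorem~\ref{thm:oracle} & Theorem~\ref{thm:main}, $\gamma=K^{-\beta}$, $\frac12\le\beta<1$\\\hline
Welfare, agents & $K^{-1/3}$; $\pi^*$ & $K^{-1/2}$; $\pi^*$ & $K^{-(1-\beta)}$; $\pi^*$\\
Seller & $K^{-1/3}$; $\pi_{-i}^*$, learned & $K^{-1/2}$; $\pi_{-i}^*$ & $K^{-(1-\beta)}$; $\pi_{-i}^*$\\
Ind.\ rationality & $K^{-1/3}$; optimal, learned & $K^{-1/2}$; $\tilde\pi^*$ & exact; none\\
Truthfulness & $K^{-1/3}$; $\tilde\pi^*$, learned & $K^{-1/2}$; $\tilde\pi^*$ & $K^{-\beta}$; none
\end{tabular}
\end{center}

\section{Proof Sketch}
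Two functions that fit the same reward differ by a function that fits the zero reward. A single concentration argument therefore gives $V^\pi(r)-w(\pi)\le\lV^\pi(r)\le V^\pi(r)$ for all $\pi\in\Pi$ and $r\in\tcR$. The regret bound for soft policy iteration holds for arbitrary critics, including the critic $-g^\pi$ that reduces the width. This shows that the menu matches every covered policy.

\subsection{Truthfulness and Its Cost}
The function $P_i$ does not depend on agent $i$'s report, so she can influence only the choice of lottery. Up to a constant and the rebate, her utility equals the objective $\Phi_{\tR}$ plus a linear function whose $j$th coefficient is at most $w_j$ in size. Moving away from the maximizer earns this linear term but loses a quadratic term of scale $w_j^2/\gamma$. The widths cancel, and the net gain is $\mathcal O(\gamma)$. A comparator $\pi$ is matched by a menu entry of width $\mathcal O(\Delta(\pi))$, whose penalty is $\mathcal O(L\Delta(\pi)^2/\gamma)$.

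For the lower bound, consider an item whose value is a reported number times a success probability known only to precision $\kappa\asymp\sqrt{C/K}$. The same prices must deter overstatement if the probability is high and understatement if it is low. Hence the probability of sale can rise by only $\mathcal O(\gamma/\kappa)$ across an interval of reports of length about $\kappa$. It takes an interval of length $\Omega(\kappa^2/\gamma)$ to move from not selling to selling, and the welfare loss is of that order.

\section{Discussion}
We have determined the trade-off between efficiency and truthfulness in offline dynamic mechanism design, as a function of the sample size and the coverage. The dependence on the horizon and on the complexity of $\cF$ is not shown to be tight. We do not know whether the whole trade-off can be attained oracle-efficiently, or whether $\log N_\Pi$ can always be removed. The lower bound concerns the model of \citet{lyu2022}, in which prices are computed from the offline data and the gain is evaluated given those data. It does not cover prices contingent on the deployed trajectory, or gains averaged over the draw of the data.

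\appendix
\section{Table of Notation}
\begin{center}
\begin{tabular}{c|l}
Notation & Meaning\\\hline
$D_h^\pi f-r_h$ & Bellman error of $f$ for policy $\pi$ and reward $r$\\
$f_r^\pi$ & approximation of $Q^\pi(r)$ from Assumption~\ref{as:real}\\
$\cV(y,\pi)$, $\cV_0(\pi)$ & version spaces in $\cF$ (label $y$) and in $\cG$ (label zero)\\
$\lV^\pi(r)$, $\uV^\pi(r)$, $w(\pi)$ & lower estimate, upper estimate and width, see \eqref{eq:est}\\
$\sigma^j$, $w_j$ & the $j$th menu entry and its width\\
$\Psi$, $\Phi_r$ & penalty and penalized value, see \eqref{eq:psi}\\
$P_i(\rho)$ & price of the lottery $\rho$ to agent $i$, before the rebate
\end{tabular}
\end{center}

\section{Proofs of the Main Results}\label{app:main}
We state the lemmas first. Lemma~\ref{lem:good} is proved in Appendix~\ref{app:conc}, and the others in Appendix~\ref{app:support}. Assumptions~\ref{as:real} and~\ref{as:comp} are in force. For each $r\in\tcR$, fix $u(r)\in\cU$ within $B/K$ of $f_r^{\pi^{\rm unif}}$ in the supremum norm. This choice does not depend on the data.

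\begin{lemma}\label{lem:approx}
For all $r\in\tcR$, policies $\pi,\pi'$ and steps $h$,
\[
|f^\pi_{r,1}(s_0,\pi)-V^\pi(r)|\le\sqrt{\epsilon_\cF},\qquad \|D_h^\pi f_r^\pi-r_h\|_{d_h^{\pi'}}\le2\sqrt{\epsilon_\cF}.
\]
\end{lemma}

\begin{lemma}[Good Event]\label{lem:good}
With probability at least $1-\delta$, the following hold for all $\pi\in\Pi$, $r\in\tcR$, $y\in\{r,y^{u(r)}\}$ and $h\in[H]$.
\begin{enumerate}
\item[(a)] $f_r^\pi\in\cV(y,\pi)$.
\item[(b)] Every $f\in\cV(y,\pi)$ satisfies $\|D_h^\pi f-r_h\|_{\mu_h}\le15\epsilon$ and $f_r^\pi-f\in\cV_0(\pi)$.
\item[(c)] Every $g\in\cV_0(\pi)$ satisfies $\|D_h^\pi g\|_{\mu_h}\le30\epsilon$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sandwich}
On the good event, $V^\pi(r)-w(\pi)\le\lV^\pi(r)\le V^\pi(r)\le\uV^\pi(r)$ for all $\pi\in\Pi$ and $r\in\tcR$.
\end{lemma}

\begin{lemma}\label{lem:spi}
Run \eqref{eq:spi} with any critics bounded by $3B$. For every policy $\pi$, some $t\in[T]$ satisfies
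\[
q_1^{(t)}(s_0,\pi^{(t)})\ge\sum_{h=1}^H\E_{d_h^\pi}\bigl[D_h^{\pi^{(t)}}q^{(t)}\bigr]-\Err^{\rm opt}.
\]
\end{lemma}

\begin{lemma}\label{lem:menu}
On the good event, for every $r\in\tcR$ and every policy $\pi$, some $j\in[M]$ satisfies $w_j\le2\Delta(\pi)$ and $V^{\sigma^j}(r)\ge V^\pi(r)-\Delta(\pi)$.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $\Phi(\rho)=\langle a,\rho\rangle-\Psi(\rho)$ for some $a\in\mathbb R^M$, and let $\hat\rho$ maximize $\Phi$ over $\Sigma_M$. If $|e_j|\le w_j$ for all $j$, then
\[
\Phi(\rho)+\langle e,\rho\rangle\le\Phi(\hat\rho)+\langle e,\hat\rho\rangle+\gamma/2\qquad\text{for all }\rho\in\Sigma_M.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:finite}}
We work on the good event. Since $\Psi\ge0$, Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:pess}
\Phi_r(\rho)\le V^\rho(r)\quad(r\in\tcR,\ \rho\in\Sigma_M),\qquad b_i\le V^*(\tR_{-i}).
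\end{equation}
Also $\Psi(\mathbf 1_j)\le2Lw_j^2/\gamma$. So for every $r\in\tcR$ and $\pi$, the index $j$ of Lemma~\ref{lem:menu} satisfies
\begin{equation}\label{eq:compete}
\Phi_r(\mathbf 1_j)\ge V^{\sigma^j}(r)-w_j-\Psi(\mathbf 1_j)\ge V^\pi(r)-\Err_\gamma(\pi).
\end{equation}

Let agent $i$ be truthful, so that $r_i=\tR-\tR_{-i}$. Her utility for a lottery, before the rebate, is
\[
J_i(\rho):=V^\rho(r_i)-P_i(\rho)=\Phi_{\tR}(\rho)+\langle e,\rho\rangle-b_i,
\]
where
\[
e_j=\bigl[V^{\sigma^j}(\tR)-\lV^{\sigma^j}(\tR)\bigr]-\bigl[V^{\sigma^j}(\tR_{-i})-\lV^{\sigma^j}(\tR_{-i})\bigr].
\]
Both brackets lie in $[0,w_j]$ by Lemma~\ref{lem:sandwich}, so $|e_j|\le w_j$. Since $P_i\ge0$, we have $\hat p_i\le P_i(\hat\rho)$. Lemma~\ref{lem:stable} now yields
\begin{equation}\label{eq:key}
U_i\ge J_i(\hat\rho)\ge\max_{\rho\in\Sigma_M}J_i(\rho)-\gamma/2.
\end{equation}

\paragraph{Social Welfare Suboptimality.}
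If all agents are truthful, then $\tR=R$. By \eqref{eq:pess}, the optimality of $\hat\rho$ and \eqref{eq:compete},
\[
V^{\hat\rho}(R)\ge\Phi_R(\hat\rho)\ge\Phi_R(\mathbf 1_j)\ge V^\pi(R)-\Err_\gamma(\pi).
\]

\paragraph{Individual Suboptimality.}
Take $j$ from \eqref{eq:compete} for $r=R$ and $\pi=\pi^*$. Then
\begin{align*}
J_i(\mathbf 1_j)&=V^{\sigma^j}(r_i)+\lV^{\sigma^j}(R_{-i})-\Psi(\mathbf 1_j)-b_i\\
&\ge V^{\sigma^j}(R)-w_j-\Psi(\mathbf 1_j)-V^*(R_{-i})\ \ge\ U_i^*-\Err_\gamma(\pi^*).
\end{align*}
Combining this with \eqref{eq:key} proves part 2.

\paragraph{Seller Suboptimality.}
Applying \eqref{eq:compete} to $R_{-i}$ and $\pi_{-i}^*$ gives $b_i\ge V^*(R_{-i})-\Err_\gamma(\pi^*_{-i})$. With \eqref{eq:pess},
\[
\hat p_i\ge P_i(\hat\rho)-\gamma/2\ge V^*(R_{-i})-V^{\hat\rho}(R_{-i})-\Err_\gamma(\pi_{-i}^*)-\gamma/2.
\]
Part 3 follows from \eqref{eq:seller}.

\paragraph{Individual Rationality.}
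From here on, only agent $i$ is assumed truthful. At a maximizer $\rho$ of $\Phi_{\tR_{-i}}$ we have $P_i(\rho)=0$, and so $J_i(\rho)=V^\rho(r_i)\ge0$. By \eqref{eq:key}, $J_i(\hat\rho)\ge-\gamma/2$, which says that $P_i(\hat\rho)-\gamma/2\le V^{\hat\rho}(r_i)$. The right side is nonnegative, so $0\le\hat p_i\le V^{\hat\rho}(r_i)$.

\paragraph{Truthfulness.}
A deviation by agent $i$ leaves the menu, the widths and the labels $\tR_{-i}$ unchanged. It therefore leaves the function $P_i$ unchanged. If it leads to the lottery $\rho'\in\Sigma_M$, her utility is
\[
V^{\rho'}(r_i)-(P_i(\rho')-\gamma/2)_+\le J_i(\rho')+\gamma/2\le U_i+\gamma
\]
by \eqref{eq:key}. No other property of the deviation was used, so the bound holds for all deviations at once. This proves Theorem~\ref{thm:main}.

\paragraph{A Finite Policy Class.}
The proofs of Lemmas~\ref{lem:good} and~\ref{lem:sandwich} use $\Pi$ only through $N_\Pi$. For $\pi\in\Pi$, telescoping and Lemma~\ref{lem:good}(c) give
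\[
w(\pi)=2\epsilon+\sum_h\E_{d_h^\pi}[D_h^\pi g^\pi]\le2\epsilon+30H\epsilon\sqrt{C(\pi)}\le\sqrt{C(\pi)}\,\Err^{\rm stat}.
\]
So when the menu is $\Pi$, the conclusion of Lemma~\ref{lem:menu} holds with $\sigma^j=\pi$ and $\Err^{\rm opt}=0$. The rest of the proof is unchanged, and Corollary~\ref{cor:finite} follows.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}
We work on the good event. By Lemma~\ref{lem:good}(b) and Definition~\ref{def:cov}, for $r\in\tcR$, $\pi'\in\Pi$, $f\in\cV(r,\pi')$ and any $\pi$,
\begin{equation}\label{eq:transfer}
\Bigl|\sum_h\E_{d_h^\pi}[D_h^{\pi'}f]-V^\pi(r)\Bigr|\le15H\epsilon\sqrt{\bar C(\pi)}.
\end{equation}
In line 1 of Algorithm~\ref{alg:oracle}, $q_1^{(t)}(s_0,\pi^{(t)})=\lV^{\pi^{(t)}}(\tR_{-i})+\epsilon_0$. Lemmas~\ref{lem:spi} and~\ref{lem:sandwich} and \eqref{eq:transfer} give, for every $\pi$,
\begin{equation}\label{eq:b}
V^\pi(\tR_{-i})-\bar\Delta(\pi)\le b_i\le V^*(\tR_{-i}).
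\end{equation}
In line 2, $q_1^{(t)}(s_0,\pi^{(t)})=S(\pi^{(t)})+3\epsilon_0$. Apply Lemma~\ref{lem:spi} with $\pi=\tilde\pi^*$, and apply \eqref{eq:transfer} to each of the three terms of the critic. The two occurrences of $V^{\tilde\pi^*}(\tR_{-i_t})$ cancel, and we get
\begin{equation}\label{eq:score}
S(\hat\pi)\ge V^*(\tR)-45H\epsilon\sqrt{\bar C(\tilde\pi^*)}-3\epsilon_0-\Err^{\rm opt}\ge V^*(\tR)-\bar\Delta(\tilde\pi^*).
\end{equation}
The welfare bound follows because $V^{\hat\pi}(\tR)\ge S(\hat\pi)$. The seller's bound follows from \eqref{eq:seller}, \eqref{eq:b} and $\hat p_i\ge b_i-V^{\hat\pi}(\tR_{-i})$.

For a truthful agent, Lemma~\ref{lem:sandwich} and \eqref{eq:score} give
\[
U_i=V^{\hat\pi}(\tR)-\bigl[V^{\hat\pi}(\tR_{-i})-\lV^{\hat\pi}(\tR_{-i})\bigr]-b_i\ge S(\hat\pi)-b_i\ge V^*(\tR)-b_i-\bar\Delta(\tilde\pi^*).
\]
Since $b_i\le V^*(\tR_{-i})\le V^*(\tR)$, this proves the bounds on $\Sub_i$ and on $U_i$. A deviation leaves $b_i$ and the estimates for $\tR_{-i}$ unchanged, and leads to some $\pi'\in\Pi$. Her utility is then
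\[
V^{\pi'}(r_i)+\lV^{\pi'}(\tR_{-i})-b_i\le V^*(\tR)-b_i,
\]
where $\tR$ still denotes the reports before the deviation. Her gain is at most $\bar\Delta(\tilde\pi^*)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{The Instances.}
The states are $s_0,s_\circ,s_+,s_-$, the last three being absorbing, and $\cA=\{0,1\}$. From $s_0$, action $0$ leads to $s_\circ$. Action $1$ leads to $s_+$ with probability $q$ and to $s_-$ otherwise. The seller receives $-1/4$ per step in $s_+$ and $s_-$. The agent receives $v$ per step in $s_+$. All other rewards are zero. The family consists of all $v\in[0,1]$ and
\[
q\in\{q_+,q_-\},\qquad q_\pm=\tfrac12\pm\kappa,\qquad \kappa=\tfrac18\sqrt{C/K}\le\tfrac18.
\]
The behavior policy takes action $1$ with probability $2/C$ at the first step, and is uniform afterwards. Every density ratio is at most $\max\{C/2,2\}$ at the first step and at most twice this later, hence at most $C$. Let $\cF_h$ contain all functions bounded by $H-h+1$. Both assumptions then hold with zero error.

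Divide all values and prices by $H-1$, and put $\Gamma=\gamma/(H-1)$. Let $\omega$ denote the trajectories without rewards. Given $\omega$ and a report $v$, let $x(v)$ be the probability that the outcome takes action $1$ at the first step, and let $p(v)$ be the price. Any internal randomness is averaged out. An agent of type $v$ who reports $v'$ has utility $qvx(v')-p(v')$. Under truthful reporting the welfare is $(qv-\frac14)x(v)$, and the optimum is $(qv-\frac14)_+$. Let $W$ be the supremum of the expected welfare loss over the family.

Let $\mathbb P_\pm$ be the laws of $\omega$ under $q_\pm$. They do not depend on $v$, and
\[
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\frac{2K}{C}\cdot2\kappa\log\frac{1+2\kappa}{1-2\kappa}\le\frac{32K\kappa^2}{C}=\frac12.
\]
By Pinsker's inequality, the measure $\Lambda=\min\{\mathbb P_+,\mathbb P_-\}$ has total mass between $1/2$ and $1$.

\paragraph{The Statistical Term.}
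At $v=1/2$ we have $q_\pm v-1/4=\pm\kappa/2$. So both $\frac\kappa2\int(1-x(\frac12))\,d\Lambda$ and $\frac\kappa2\int x(\frac12)\,d\Lambda$ are at most $W$. Adding them gives
\begin{equation}\label{eq:lb1}
W\ge\kappa/8.
\end{equation}

\paragraph{The Incentive Term.}
If $W>1/80$ the theorem holds, so assume $W\le1/80$. Let $m=\lceil32W/\kappa\rceil$. By \eqref{eq:lb1}, $m\le40W/\kappa\le1/(2\kappa)$. For integers $|k|\le m$, put $v_k=\frac12+\frac{k\kappa}2\in[\frac14,\frac34]$, $x_k=x(v_k)$ and $p_k=p(v_k)$.

Both $q_+v_m-\frac14$ and $\frac14-q_-v_{-m}$ are at least $m\kappa/4\ge8W$. Hence $\int(1-x_m)\,d\Lambda\le1/8$ and $\int x_{-m}\,d\Lambda\le1/8$, which gives
\begin{equation}\label{eq:rise}
\int(x_m-x_{-m})\,d\Lambda\ge\tfrac14.
\end{equation}

For $-m\le k<m$, consider type $v_k$ reporting $v_{k+1}$ under $q_+$, and type $v_{k+1}$ reporting $v_k$ under $q_-$. The two incentive constraints are
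\begin{align*}
q_+v_k(x_{k+1}-x_k)-(p_{k+1}-p_k)&\le\Gamma,\\
-q_-v_{k+1}(x_{k+1}-x_k)+(p_{k+1}-p_k)&\le\Gamma.
\end{align*}
Each fails on a set of $\Lambda$-measure at most $\delta$. All $4m$ of them therefore hold outside a set of measure at most $4m\delta\le2\delta/\kappa\le8\delta\sqrt K\le1/8$. Outside that set, adding the two constraints gives $(q_+v_k-q_-v_{k+1})(x_{k+1}-x_k)\le2\Gamma$. Since
\[
q_+v_k-q_-v_{k+1}=2\kappa v_k-q_-\kappa/2\ge\kappa/4,
\]
we obtain $x_{k+1}-x_k\le8\Gamma/\kappa$, and so $x_m-x_{-m}\le16m\Gamma/\kappa$. On the exceptional set, $x_m-x_{-m}\le1$. Comparing with \eqref{eq:rise},
\[
\frac18\le\frac{16m\Gamma}\kappa\le\frac{640W\Gamma}{\kappa^2}.
\]
This is impossible if $\gamma=0$. Otherwise $W\ge\kappa^2/(5120\Gamma)$. Average this bound with \eqref{eq:lb1} and multiply by $H-1\ge H/2$ to finish the proof.\qed

\section{Supporting Lemmas}\label{app:support}
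\subsection{Policy Evaluation}
\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $\zeta=f_r^\pi-Q^\pi(r)$. The first claim is Jensen's inequality for $\zeta_1$ under $d_1^\pi$. For the second, $D_h^\pi Q^\pi(r)=r_h$, so $D_h^\pi f_r^\pi-r_h=D_h^\pi\zeta$. Let $\pi''$ follow $\pi'$ through step $h$ and $\pi$ afterwards. The triangle and Jensen inequalities give $\|D_h^\pi\zeta\|_{d_h^{\pi'}}\le\|\zeta_h\|_{d_h^{\pi'}}+\|\zeta_{h+1}\|_{d_{h+1}^{\pi''}}\le2\sqrt{\epsilon_\cF}$, where the second term is zero if $h=H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
By Lemma~\ref{lem:good}(a), $\check f_{r,1}^\pi(s_0,\pi)\le f_{r,1}^\pi(s_0,\pi)\le\hat f_{r,1}^\pi(s_0,\pi)$. With Lemma~\ref{lem:approx}, this gives the last two inequalities. By Lemma~\ref{lem:good}(b), $f_r^\pi-\check f_r^\pi\in\cV_0(\pi)$. Hence
\[
V^\pi(r)-\lV^\pi(r)\le(f_{r,1}^\pi-\check f_{r,1}^\pi)(s_0,\pi)+2\epsilon_0\le w(\pi).\qedhere
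\]
\end{proof}

\subsection{Soft Policy Iteration and the Menu}
\begin{proof}[Proof of Lemma~\ref{lem:spi}]
This is the usual exponential-weights argument; compare \citet{xie2021}. Regrouping the sum over $h$ gives
\begin{equation}\label{eq:tele}
\sum_h\E_{d_h^\pi}\bigl[D_h^{\pi^{(t)}}q^{(t)}\bigr]-q_1^{(t)}(s_0,\pi^{(t)})=\sum_h\E_{(s,a)\sim d_h^\pi}\bigl[q_h^{(t)}(s,a)-q_h^{(t)}(s,\pi^{(t)})\bigr].
\end{equation}
For every $(h,s,a)$, the update \eqref{eq:spi} and Hoeffding's lemma give
\[
\eta\sum_tq_h^{(t)}(s,a)-\log|\cA|\le\sum_t\log\sum_{a'}\pi_h^{(t)}(a'|s)e^{\eta q_h^{(t)}(s,a')}\le\eta\sum_tq_h^{(t)}(s,\pi^{(t)})+\tfrac92T\eta^2B^2.
\]
The average of \eqref{eq:tele} over $t$ is thus at most $H\bigl(\log|\cA|/(\eta T)+\frac92\eta B^2\bigr)=\Err^{\rm opt}$. Some $t$ is no worse than the average.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:menu}]
Write $C=C(\pi)$ and $\Delta=\Delta(\pi)$, which we may assume finite. By \eqref{eq:params}, $2B\le K\epsilon$. Every width is therefore at most $2B+2\epsilon\le3K\epsilon\le\max\Theta$. Let $\theta$ be the least element of $\Theta$ that is at least $\Delta$, or $\max\Theta$ if there is none. Since $\Delta\ge\epsilon$, in both cases $\theta\le2\Delta$. Consider the run of Algorithm~\ref{alg:menu} for $(u(r),\theta)$. Take the index $t$ given by Lemma~\ref{lem:spi} for $\pi$, and let $\sigma=\pi^{(t)}$, which is on the menu.

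Suppose that $w(\sigma)>\theta$. Then $\theta\ne\max\Theta$, so $\theta\ge\Delta$. The critic is $-g^\sigma$, and Lemmas~\ref{lem:spi} and~\ref{lem:good}(c) give
\[
w(\sigma)\le2\epsilon+\sum_h\E_{d_h^\pi}[D_h^\sigma g^\sigma]+\Err^{\rm opt}\le2\epsilon+30H\epsilon\sqrt C+\Err^{\rm opt}\le\Delta\le\theta.
\]
This is a contradiction. Hence $w(\sigma)\le\theta\le2\Delta$, and the critic is $f=\check f^\sigma_{y^{u(r)}}$.

By Lemma~\ref{lem:good}(b), $g=f_r^\sigma-f$ lies in $\cV_0(\sigma)$. Lemmas~\ref{lem:approx} and~\ref{lem:good}(c) give
\[
\sum_h\E_{d_h^\pi}[D_h^\sigma f]=\sum_h\E_{d_h^\pi}[D_h^\sigma f_r^\sigma]-\sum_h\E_{d_h^\pi}[D_h^\sigma g]\ge V^\pi(r)-2H\epsilon-30H\epsilon\sqrt C.
\]
By Lemma~\ref{lem:good}(a) and the minimality of $f$, we have $f_1(s_0,\sigma)\le f^\sigma_{r,1}(s_0,\sigma)\le V^\sigma(r)+\epsilon$. Inserting both bounds into Lemma~\ref{lem:spi} yields
\[
V^\sigma(r)\ge V^\pi(r)-33H\epsilon\sqrt C-\Err^{\rm opt}\ge V^\pi(r)-\Delta.\qedhere
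\]
\end{proof}

\subsection{Stability of the Lottery}
\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The function $\Psi$ is smooth on a neighborhood of $\Sigma_M$. Its Hessian at $\xi$ is diagonal, with entries $2w_j^2/(\gamma(\xi_j+1/M))$. Let $z=\rho-\hat\rho$. Optimality gives $\langle\nabla\Phi(\hat\rho),z\rangle\le0$. By Taylor's theorem, for some $\xi\in\Sigma_M$ between $\hat\rho$ and $\rho$,
\[
\Phi(\rho)-\Phi(\hat\rho)+\langle e,z\rangle\le\sum_j\Bigl(w_j|z_j|-\frac{w_j^2z_j^2}{\gamma(\xi_j+1/M)}\Bigr)\le\frac\gamma4\sum_j\Bigl(\xi_j+\frac1M\Bigr)=\frac\gamma2.
\]
The second inequality is $x-x^2/b\le b/4$ for $b>0$.
\end{proof}

\section{Concentration Analysis}\label{app:conc}
This appendix follows the standard Bernstein analysis of squared losses \citep{antos2008,xie2021,lyu2022}. We apply it to at most $2n+3$ pairs $(\cH,y)$: the pair $(\cG,0)$, and the pairs $(\cF,r)$ and $(\cF,y^{u(r)})$ for $r\in\tcR$. None of them depends on the data.

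\subsection{A Uniform Deviation Bound}
Fix such a pair, a step $h$, functions $\phi\in\cH_h$ and $f_{h+1}\in\cH_{h+1}$, and $\pi\in\Pi$. For a transition $(s,a,s')$ of the behavior policy at step $h$, define
\[
Y=y_h(s,a,s')+f_{h+1}(s',\pi),\qquad \bar Y=\E[Y|s,a],\qquad X_\phi=(\phi-Y)^2-(\bar Y-Y)^2.
\]
Then $\E X_\phi=\|\phi-\bar Y\|_{\mu_h}^2$. Let $\widehat\E$ denote the average over the $K$ samples.

\begin{lemma}\label{lem:bern}
With probability at least $1-\delta$, $|\widehat\E X_\phi-\E X_\phi|\le\frac12\E X_\phi+\epsilon_{\rm S}$ for all of the above choices.
\end{lemma}
\begin{proof}
Each of $\phi,Y,\bar Y$ is bounded by $3B$, so $|X_\phi|\le36B^2$. From $X_\phi=(\phi-\bar Y)(\phi+\bar Y-2Y)$ we get $\E X_\phi^2\le144B^2\,\E X_\phi$. For a fixed choice, Bernstein's inequality shows that with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:bern}
|\widehat\E X_\phi-\E X_\phi|\le\sqrt{\frac{288B^2\iota\,\E X_\phi}K}+\frac{48B^2\iota}K\le\frac12\E X_\phi+\frac{192B^2\iota}K.
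\end{equation}
Each $\cH_h$ contains a $2B/K$-cover of itself of size at most $N_\cF^2$, namely $\cU_h$ or $\cU_h-\cU_h$. Take a union bound over the pairs, the steps, and the covers for $\phi$, $f_{h+1}$ and $\pi_{h+1}$. The failure probability is at most $2(2n+3)HN_\cF^4N_\Pi e^{-\iota}\le\delta$.

Passing from an arbitrary choice to the nearest cover elements changes $\phi$ by at most $2B/K$, and changes $Y$ and $\bar Y$ by at most $4B/K$. So $X_\phi$ changes pointwise by at most $12B(6B+8B)/K=168B^2/K$, and $\|\phi-\bar Y\|^2_{\mu_h}$ changes by at most $72B^2/K$. Thus \eqref{eq:bern} extends to all choices with the additional term $(168+\frac32\cdot72)B^2/K=276B^2/K$. Since $\iota\ge1$, we have $192\iota+276\le500\iota$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}
We work on the event of Lemma~\ref{lem:bern}. Let $\bar y_h=\E[y_h|s,a]$. For $f\in\cH$, put
\[
e=\|f_h-\bar Y\|_{\mu_h}=\|D_h^\pi f-\bar y_h\|_{\mu_h},\qquad e_*=\min_{\phi\in\cH_h}\|\phi-\bar Y\|_{\mu_h}.
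\]
We have $\cE_{h,y}^\cH(f,\pi)=\widehat\E X_{f_h}-\min_\phi\widehat\E X_\phi$. By Lemma~\ref{lem:bern}, the first term lies between $\frac12e^2-\epsilon_{\rm S}$ and $\frac32e^2+\epsilon_{\rm S}$, and the minimum lies between $-\epsilon_{\rm S}$ and $\frac32e_*^2+\epsilon_{\rm S}$. Therefore
\begin{align}
\cE_{h,y}^\cH(f,\pi)&\le\tfrac32e^2+2\epsilon_{\rm S},\label{eq:up}\\
e^2&\le2\cE_{h,y}^\cH(f,\pi)+3e_*^2+4\epsilon_{\rm S}.\label{eq:down}
\end{align}
If $y=y^{u(r)}$, then $\bar y_h=D_h^{\pi^{\rm unif}}u(r)$. Apply Lemma~\ref{lem:approx} with the behavior policy as $\pi'$. For both $y=r$ and $y=y^{u(r)}$, we obtain
\begin{equation}\label{eq:label}
\|\bar y_h-r_h\|_{\mu_h}\le2\sqrt{\epsilon_\cF}+2B/K\le3\epsilon_0.
\end{equation}

\emph{Part (a).} For $f=f_r^\pi$, Lemma~\ref{lem:approx} and \eqref{eq:label} give $e\le5\epsilon_0$. By \eqref{eq:up}, $\cE^\cF_{h,y}(f,\pi)\le39.5\epsilon_0^2$ for every $h$.

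\emph{Part (b).} Let $f\in\cV(y,\pi)$. Assumption~\ref{as:comp} and \eqref{eq:label} give $e_*\le4\epsilon$. By \eqref{eq:down}, $e^2\le(80+48+4)\epsilon^2$, so $e\le12\epsilon$. With \eqref{eq:label}, $\|D_h^\pi f-r_h\|_{\mu_h}\le15\epsilon$. Lemma~\ref{lem:approx} then shows that $g=f_r^\pi-f$ satisfies $\|D_h^\pi g\|_{\mu_h}\le17\epsilon$. Applying \eqref{eq:up} to the pair $(\cG,0)$ gives $\cE^\cG_{h,0}(g,\pi)\le(\frac32\cdot289+2)\epsilon^2\le440\epsilon^2$ for every $h$.

\emph{Part (c).} Let $g\in\cV_0(\pi)$, and write $g_{h+1}=f_{h+1}-f'_{h+1}$ with both terms in $\cF_{h+1}$. Apply Assumption~\ref{as:comp} to each term with the reward $\tR$, and subtract. The reward cancels, so $e_*\le2\sqrt{\epsilon_{\cF,\cF}}\le2\epsilon$ for the pair $(\cG,0)$. By \eqref{eq:down}, $\|D_h^\pi g\|_{\mu_h}^2\le(880+12+4)\epsilon^2\le(30\epsilon)^2$.\qed

\end{document}
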